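\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}

\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Square-Root Law for Competition between Two DEXs\\ with Non-Negative Dynamic Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two identical decentralised exchanges (DEXs) that compete through bounded dynamic fees for a fixed, balanced flow of orders. Orders are routed on fee-inclusive quotes by a logit rule with friction $\eta$, so one-shot competition gives the fee $2\eta$. We prove that the finite-horizon game has a unique Nash equilibrium among history-dependent pure strategies, and we determine its behaviour as $\eta\to0$, with inventory noise of variance $O(\eta)$. If fees must be non-negative, the average fee is of order $\sqrt\eta$, with an explicit constant for every horizon and every smooth bonding curve of positive curvature. For long horizons it is asymptotic to $2\sqrt{\eta\bar d}$, where $\bar d$ is the smaller of the fee cap and the widest possible gap between the pools' exchange rates. The ratio to the one-shot fee is therefore unbounded. The pools achieve this by keeping their exchange rates apart, each charging nothing on one side of the market and the whole gap on the other. If rebates as large as the cap are allowed, the average fee is at most of order $\eta$.

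\vspace{0.7em}
\noindent\emph{Keywords:} automated market makers, dynamic fees, order routing, Bertrand competition, rebates.

\vspace{0.5em}
\noindent\emph{Mathematics Subject Classification (2020):} 91A15, 91G15, 35B25.

\vspace{0.5em}
\noindent\emph{JEL Classification:} C73, D43, G23.
\end{abstract}

\section{Introduction}

An automated market maker (AMM) quotes a price in two parts: an exchange rate, which a bonding curve reads off the pool's inventory, and a fee. The fee pays liquidity providers for costs such as loss-versus-rebalancing \citep{milionis}. On a decentralised exchange (DEX) with programmable pools it can change with the state of the market and with the direction of the trade. Liquidity takers, for their part, use aggregators that send each order to the pool with the best price after fees. One expects accurate routing to make pools undercut each other until fees are as small as the remaining routing friction. Is this still true when fees are dynamic?

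Static fees are studied by \cite{evans} for one pool and by \cite{fritsch} for competing pools whose prices agree before each trade. \cite{campbell} relate the best fee of a single pool to market conditions. \cite{bhs25} derive dynamic fees for a monopolist and observe that these are sometimes negative. \cite{ghasemlu} discusses competition through a logit split of the order flow, in a reduced form without inventories.

Our starting point is \cite{bhs26}, who formulate dynamic fee competition as a game on the pools' inventories. They construct an approximate equilibrium and find numerically that competition helps liquidity takers who route strategically. Two features of their model matter here. The flow to a pool depends on the rival's exchange rate \emph{before} fees, so a pool cannot take orders from its rival by undercutting. Also, fees may have either sign, whereas the fee of a standard pool is non-negative.

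In this paper we route orders on quotes \emph{after} fees and put a floor under the fee. The floor has a particular meaning for an AMM. A dealer can always improve a quote, but a pool that already charges zero cannot improve on its own bonding curve. Its inventory is therefore a commitment not to undercut. We show that this changes the order of magnitude of equilibrium fees.

Related effects are known in other markets. \cite{hostoll} explain how the inventories of competing dealers set the spread; see \cite{boyce} and \cite{guo} for recent dealer games. In \cite{dudey}, a seller with limited stock gains by letting its rival sell out. \cite{budd} study a duopoly with a one-dimensional state, and show that the state tends to move towards higher joint payoffs and that the endpoints of the state space affect behaviour. \cite{choi} analyse how non-negative price constraints restrain competition. High prices also arise from reactions to past prices over an infinite horizon \citep{maskin} and from learning \citep{cont}. Our game has a finite horizon and only one equilibrium. We are not aware of an earlier result that gives the square-root law below.

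We keep the constant-function pools, the separate buy and sell fees and the revenue objective of \cite{bhs26}, and we change the order flow. Two identical pools share a continuous flow of buy and sell orders of equal, fixed size. A logit rule with friction $\eta$ splits the flow, and inventories are perturbed by noise. There is no moving oracle price. Our asymptotic results concern $\eta\to0$ with noise variance $O(\eta)$. The benchmark is the one-shot equilibrium fee, $2\eta$.

We obtain three main results. First, with non-negative fees the average equilibrium fee is of order $\sqrt\eta$, and its constant is a Legendre transform computed from the bonding curve (Theorem~\ref{thm:law}). For pools with constant price impact $\delta$, the fee per unit traded is, to leading order,
\begin{equation}\label{eq:intro}
2\sqrt{\eta\,\min\{\delta s,\bar d\}}.
\end{equation}
Here $s$ is the volume still to come on each side, and $\bar d$ is the smaller of the fee cap and the widest possible gap between the two exchange rates. If $\eta$ is half a basis point and $\bar d$ is one per cent, the leading term reaches $14$ basis points, against a one-shot fee of one. Second, the pools start with equal exchange rates and drive them apart, until one rate serves as the market's ask and the other as its bid (Theorem~\ref{thm:path}). Each pool then charges exactly zero on one side and takes about half of the flow on both. Third, the floor is responsible for the markup. Partial rebates lower the long-run constant, and rebates as large as the cap bring the fee down to at most order $\eta$ (Theorem~\ref{thm:rebate}).

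Section~\ref{sec:model} sets up the game and proves existence and uniqueness. Section~\ref{sec:fees} proves the square-root law. Section~\ref{sec:quotes} describes the quotes and discusses an outside option for liquidity takers. Section~\ref{sec:rebates} treats rebates. Appendix~\ref{app} shows that, for constant price impact, a lower bound of the same order holds with discrete Poisson orders.

\section{Two-player model}\label{sec:model}

Pools $a$ and $b$ trade a risky asset against a riskless one. They have the same level function $\varphi$, which is $C^3$ with $\varphi''>0$, and their marginal exchange rate is $Z:=-\varphi'$. The constant product curve is an example. Buy orders and sell orders each arrive continuously at unit rate, so the horizon $T>0$ is the volume traded on each side. Continuous order flow is also used by \cite{guo}.

Both pools start with $y^0$ units of the risky asset. At time $t$, pool $a$ holds $y^0+Y_t$ units and pool $b$ holds $y^0-Y_t$. Reserve constraints keep $Y$ in $[-\ell,\ell]$, where $0<\ell<y^0$. The \emph{gap} between the two exchange rates $Z^a:=Z(y^0+Y)$ and $Z^b:=Z(y^0-Y)$ is $D(Y)$, where
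\[
D(y):=Z(y^0-y)-Z(y^0+y).
\]
The function $D$ is odd and $C^2$, and $D'>0$.

Pool $i$ charges $\fm^i$ per unit to buyers and $\fp^i$ per unit to sellers. Its ask is $Z^i+\fm^i$ and its bid is $Z^i-\fp^i$. Fees are paid in the riskless asset to an outside account and lie in $[-r,F]$. Here $F>0$ is the \emph{cap} and $r\in[0,F]$ is the largest permitted \emph{rebate}; the main case is $r=0$. Let $\Lambda(z):=1/(1+e^{-z})$ and $\eta>0$. The share of buy orders sent to $a$ and the share of sell orders sent to $b$ are
\[
\pi^-:=\Lambda\Big(\frac{D(Y)+\fm^b-\fm^a}{\eta}\Big),\qquad
\pi^+:=\Lambda\Big(\frac{D(Y)+\fp^a-\fp^b}{\eta}\Big).
\]
This is logit demand \citep{anderson}: each order goes to the better quote, up to an idiosyncratic cost of size $\eta$. The inventory follows
\begin{equation}\label{eq:Y}
\dd Y_t=(1-\pi^+_t-\pi^-_t)\dd t+\sqrt{2\nu}\dd W^{\ff}_t+\dd K_t,\qquad Y_0=0,
\end{equation}
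where $\nu>0$ and $K$ is the reflection at $\pm\ell$. The noise stands for the granularity of orders. Orders of size $\Delta$ give half the inventory difference the same quadratic variation as $\nu=\Delta/4$.

We use the weak formulation. Under a reference measure $\PP$, the process $Y$ is the reflection of $\sqrt{2\nu}\,W$, where $W$ is a Brownian motion that generates the filtration. A strategy $\ff^i=(\fm^i,\fp^i)$ is any predictable process with values in $[-r,F]^2$. For a pair $\ff=(\ff^a,\ff^b)$, Girsanov's theorem gives a measure $\PP^{\ff}\sim\PP$ and a $\PP^{\ff}$-Brownian motion $W^{\ff}$ satisfying \eqref{eq:Y}. The pools maximise
\[
J^a(\ff):=\E^{\ff}\int_0^T\big(\pi^-_t\fm^a_t+(1-\pi^+_t)\fp^a_t\big)\dd t,\qquad
J^b(\ff):=\E^{\ff}\int_0^T\big(\pi^+_t\fp^b_t+(1-\pi^-_t)\fm^b_t\big)\dd t .
\]
A Nash equilibrium is a pair from which neither pool gains by deviating.

If pool $i$ values a marginal increase of $Y$ at $w^i$, the Hamiltonians are
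\begin{equation}\label{eq:ham}
h^a=\pi^-(\fm^a-w^a)+(1-\pi^+)(\fp^a+w^a),\qquad
h^b=\pi^+(\fp^b-w^b)+(1-\pi^-)(\fm^b+w^b).
\end{equation}
As in \cite{ledvina}, this leads to a static game with shadow costs. In the game $\Gamma(d,w_1,w_2)$, players 1 and 2 choose $f,g\in[-r,F]$ and receive
\[
\pi(f-w_1)\quad\text{and}\quad(1-\pi)(g+w_2),\qquad\text{where }\pi=\Lambda\big((d+g-f)/\eta\big).
\]
Write $x:=\pi/(1-\pi)$, and let $\Pi$ be the projection onto $[-r,F]$.

\begin{lemma}\label{lem:static}
Best responses in $\Gamma(d,w_1,w_2)$ are unique. The game has exactly one pure equilibrium, given by
\begin{equation}\label{eq:foc}
f=\Pi\big(w_1+\eta(1+x)\big),\qquad g=\Pi\big(\eta(1+1/x)-w_2\big),\qquad \eta\log x+f-g=d .
\end{equation}
The equilibrium values of $f$, $g$ and $\pi$ are Lipschitz in $(d,w_1,w_2)\in\R^3$. Moreover, $x$ is increasing in $d$ and non-increasing in $w_1$ and $w_2$.
\end{lemma}

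\begin{proof}
The derivative of player 1's payoff has the sign of $w_1+\eta(1+x)-f$, which is strictly decreasing in $f$. So the best response is unique and is characterised by the first equation. The same argument applies to player 2.

Insert the first two equations into the third. The terms $\eta\log x$, $f$ and $-g$ are non-decreasing in $x$, and the first is an increasing bijection onto $\R$. Hence there is exactly one solution. Since $f$ and $-g$ are also non-decreasing in $w_1$ and $w_2$, the solution has the stated monotonicity. When the parameters change, the changes of the three terms caused by the change of $x$ have a common sign. Their sum is at most $|\Delta d|+|\Delta w_1|+|\Delta w_2|$ in absolute value, so the same bound holds for each. This gives the Lipschitz property.
\end{proof}

Let $H_1(d,w)$ and $H_2(d,w)$ be the equilibrium payoffs of $\Gamma(d,w,w)$, and put
\[
H(d,w):=H_1(d,w)+H_2(d,w)=\pi(f-w)+(1-\pi)(g+w).
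\]
Exchanging the players gives $H(-d,-w)=H(d,w)$. For bounded $d$, the odds $x$ stay in a compact subset of $(0,\infty)$, so both fees are at their bounds when $|w|$ is large. Thus, for fixed $\eta$, the function $H$ is locally Lipschitz, and it is globally Lipschitz in $w$ uniformly for bounded $d$.

By \eqref{eq:ham}, each pool is player 1 on one side of the market and player 2 on the other. We therefore look for a value function common to both pools. With $s=T-t$ it should solve the scalar equation
\begin{equation}\label{eq:pde}
v_s=\nu v_{yy}+H\big(D(y),v_y\big),\qquad v_y(s,\pm\ell)=0,\qquad v(0,\cdot)=0 .
\end{equation}

\begin{theorem}\label{thm:nash}
Equation \eqref{eq:pde} has a unique solution $v\in C^{1,2}([0,\infty)\times[-\ell,\ell])$, and $v$ is even in $y$. The game has exactly one Nash equilibrium, up to $\dd t\otimes\PP$-null sets. It is
\[
\fm^a_t=\fp^b_t=f,\qquad \fm^b_t=\fp^a_t=g,
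\]
where $(f,g)$ solves \eqref{eq:foc} with $d=D(Y_t)$ and $w_1=w_2=v_y(T-t,Y_t)$. The expected remaining revenue of each pool at time $t$ is $v(T-t,Y_t)$.
\end{theorem}

\begin{proof}
The Neumann heat semigroup maps $L^\infty$ to $C^1$ with norm $O(s^{-1/2})$ as $s\to0$. Since $H$ is Lipschitz in $w$, Duhamel's formula is a contraction in $C([0,s_0];C^1)$ for a fixed small $s_0$. Iterating gives a unique global mild solution. Its source term is bounded on bounded time intervals, so $v_y$ is H\"older continuous. The source is then H\"older continuous too, and the Schauder estimates give $v\in C^{1,2}$ \citep[Chapter~IV]{lsu}. Evenness follows from uniqueness.

Fix any pair $\ff$, and let $U^i_t$ be the conditional expected remaining revenue of pool $i$. By martingale representation there is a predictable process $w^i$ such that
\begin{equation}\label{eq:bsde}
\dd U^i_t=-h^i(\ff_t,Y_t,w^i_t)\dd t+\sqrt{2\nu}\,w^i_t\dd W_t,\qquad U^i_T=0 .
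\end{equation}
The process $U^i$ is bounded and $|h^i|\le2F+|w^i|$. It\^o's formula for $(U^i)^2$ therefore shows that $w^i$ is square integrable under $\PP$ and under every $\PP^{\ff'}$. If $\ff'$ arises from $\ff$ by a deviation of pool $i$, taking $\PP^{\ff'}$-expectations in \eqref{eq:bsde} gives
\[
J^i(\ff')-J^i(\ff)=\E^{\ff'}\int_0^T\big(h^i(\ff'_t,Y_t,w^i_t)-h^i(\ff_t,Y_t,w^i_t)\big)\dd t .
\]
The pointwise maximiser of $h^i$ is unique, hence continuous in its arguments, so it defines a strategy. All the measures are equivalent. It follows that $\ff$ is an equilibrium if and only if, almost everywhere, $(\fm^a,\fm^b)$ is the equilibrium of $\Gamma(D(Y),w^a,w^b)$ and $(\fp^b,\fp^a)$ is the equilibrium of $\Gamma(D(Y),w^b,w^a)$. This type of characterisation goes back to \cite{hlp}.

For the stated strategies, It\^o's formula shows that \eqref{eq:bsde} holds with $U^i_t=v(T-t,Y_t)$ and $w^i_t=w_t:=v_y(T-t,Y_t)$. They therefore form an equilibrium. In any other equilibrium, Lemma~\ref{lem:static} and the boundedness of $w$ give
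\[
\big|h^i(\ff_t,Y_t,w^i_t)-H(D(Y_t),w_t)\big|\le C\big(|w^a_t-w_t|+|w^b_t-w_t|\big).
\]
Apply It\^o's formula to $\sum_i(U^i_t-v(T-t,Y_t))^2$ under $\PP$. The inequalities of Young and Gronwall yield $w^a=w^b=w$ almost everywhere, so the two equilibria coincide.
\end{proof}

The pools together earn $2v(T,0)$ on a volume of $2T$. The \emph{average fee} is therefore
\[
\Phi(T):=v(T,0)/T .
\]

\begin{remark}
If $F\ge2\eta$, the one-shot game $\Gamma(0,0,0)$ has the equilibrium $f=g=2\eta$. Two pools that maximised their joint revenue would charge $F$.
\end{remark}

From now on we consider \eqref{eq:pde} on $[0,\ell]$, with $v_y(s,0)=0$. We call $\psi$ a \emph{subsolution} if $\psi$ and $\psi_y$ are continuous, $\psi_s$ and $\psi_{yy}$ are bounded weak derivatives, and
\[
\psi_s\le\nu\psi_{yy}+H(D,\psi_y)\ \text{ a.e.},\qquad \psi_y(s,0)\ge0\ge\psi_y(s,\ell).
\]
Supersolutions satisfy the reverse inequalities. A subsolution that starts below a supersolution stays below it. To see this, multiply the difference of the two inequalities by the positive part of the difference of the functions, integrate by parts, and use Gronwall's inequality. Applying this to $cs+\int_0^y\omega$, shifted by a constant, gives the following for Lipschitz $\omega\ge0$:
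\begin{align}
\omega(0)=0\ \text{ and }\ \nu\omega'+H(D,\omega)\le c\quad&\Longrightarrow\quad\Phi(T)\le c,\label{eq:super}\\
\omega(\ell)=0\ \text{ and }\ \nu\omega'+H(D,\omega)\ge c\quad&\Longrightarrow\quad\Phi(T)\ge c-\frac1T\int_0^\ell\omega(y)\dd y .\label{eq:sub}
\end{align}

\section{Equilibrium fees}\label{sec:fees}

In this section and the next, $r=0$. In all limits, $D$, $\ell$, $F$, $r$ and a constant $\nu_0$ are fixed, and
\begin{equation}\label{eq:regime}
\eta\to0,\qquad0<\nu\le\nu_0\eta .
\end{equation}
Put $\bar d:=\min\{F,D(\ell)\}$ and define
\[
A(\rho):=\int_0^\ell\sqrt{\big(\rho^2-4D(y)\big)^+}\dd y,\qquad
V(s):=\max_{0\le\rho\le2\sqrt{\bar d}}\big\{\rho s-A(\rho)\big\}.
\]
The function $V$ is convex. Since $A(\rho)=O(\rho^3)$ as $\rho\to0$, both $V(s)$ and every maximiser are positive for $s>0$. The ratio $V(s)/s$ increases continuously from $0$ to $2\sqrt{\bar d}$.

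\begin{theorem}[Square-root law]\label{thm:law}
Let $r=0$. Under \eqref{eq:regime},
\[
\sup_{T>0}\ \Big|\frac{\Phi(T)}{\sqrt\eta}-\frac{V(T)}{T}\Big|\longrightarrow0 .
\]
In particular, $\Phi(T)/(2\eta)\to\infty$ for each $T>0$. If $T\to\infty$ at any rate as $\eta\to0$, then $\Phi(T)\sim2\sqrt{\eta\bar d}$.
\end{theorem}

\begin{remark}
If $\varphi''=\delta$ on $[y^0-\ell,y^0+\ell]$, then $D(y)=2\delta y$ and $A(\rho)=\rho^3/(12\delta)$ for $\rho\le2\sqrt{\bar d}$. Hence $V'(s)=2\sqrt{\min\{\delta s,\bar d\}}$, which is \eqref{eq:intro}. For $\delta T\le\bar d$ we obtain
\[
\Phi(T)\sim\tfrac43\sqrt{\eta\,\delta\,T},
\]
whatever the cap. For a general curve with $D(\ell)\ge F$, the long-run fee $2\sqrt{\eta F}$ does not depend on the curve. It is $\sqrt2$ times the geometric mean of the one-shot fee and the cartel fee.
\end{remark}

The mechanism can be seen in the static game. Let the gap be $d\gg\eta$, and let the pool with the better exchange rate earn a margin $\xi\gg\eta$ over its shadow cost. Its first-order condition makes it concede a share of about $\eta/\xi$. Each conceded unit widens the gap and is worth about $d$ to the rival. The rival would bid for more, but its fee is already zero. Adding the two sides of the market, each pool's value grows at a rate of about
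\[
\xi+\frac{\eta d}{\xi}\ \ge\ 2\sqrt{\eta d}.
\]
No margin makes both terms small. The rest of the proof shows how this rent at wide gaps spreads to the initial state.

We write $\eps:=\sqrt\eta$ and $\kappa:=\eta\log(1/\eta)$, so that $\kappa=o(\eps)$. From here on $\eta$ is small, and constants $C$ do not depend on $\eta$ or $\nu$.

\begin{lemma}\label{lem:H}
Let $r=0$, $0\le d\le D(\ell)$, $w\ge0$ and $\xi:=d-w$.
\begin{enumerate}
\item[(a)] If $w\le d$, then $H\le d+7\eta$. If also $\xi\ge\alpha\eps$ for a fixed $\alpha>0$, then $H\le\xi+\eta(d\wedge F)/\xi+C_\alpha\kappa$.
\item[(b)] If $w\le d\le F$, then $H\ge\xi+\eta d/(\xi+9\eta)-C\kappa$, where $C$ depends only on $F$.
\item[(c)] If $w\le F$, then $H_1\ge0$ and $H_2\ge(1-\pi)w$. If $d\le w\le F$, then $H\ge w/2$.
\item[(d)] The function $H(\cdot,0)$ is non-decreasing on $[0,D(\ell)]$.
\item[(e)] We have $f\ge\min\{F,d/2\}$.
\end{enumerate}
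These statements remain true if the cap of player 2 is raised above $F$.
\end{lemma}

\begin{proof}
By \eqref{eq:foc}, $f=\min\{F,w+\eta(1+x)\}$ and $0\le g\le\eta(1+1/x)$. With $\chi(x):=1+x+\log x$, it follows that
\begin{equation}\label{eq:chi}
\eta\chi(x)\ge\xi+g,\quad\text{with equality if }f<F .
\end{equation}
Since $\chi(x)\le2x$, we have $w+\eta x\ge w+\xi/2\ge d/2$, which gives (e). For (c), note that $f\ge w$ and $g\ge0$. If $w\ge d$, player 2 can secure a share of at least $1/2$ by charging zero.

For (a), we have $\chi(x)\ge0$, so $x\ge1/4$ and $g\le5\eta$. Thus $f-w=\xi+g-\eta\log x\le\xi+7\eta$, and
\[
H\le\xi+7\eta+\frac{w}{1+x}\le d+7\eta .
\]
Either $\eta x\ge\xi$ or $\log x\le\log(D(\ell)/\eta)$. In both cases \eqref{eq:chi} gives $\eta(1+x)\ge\xi-C\kappa$. For $\xi\ge\alpha\eps$ this yields $w/(1+x)\le\eta d/\xi+C_\alpha\kappa$, which proves (a) when $d\le F+\kappa$. If $d>F+\kappa$, then $\eta\log x\ge d-F\ge\kappa$, so $w/(1+x)\le C\eta$.

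For (b), we first show that $H_1\ge\xi-C\kappa$. If $\xi\le\kappa$, this follows from (c). Otherwise player 1 can charge $d-\kappa$ and obtain a share of at least $1/(1+\eta)$ at the margin $\xi-\kappa$. Next we show that $\eta(1+x)\le\xi+9\eta$. This is clear if $x\le e^2$. If $x>e^2$, then $g<2\eta$ and $f=d+g-\eta\log x<F$, so \eqref{eq:chi} is an equality and $\eta(1+x)\le\xi$. By (c),
\[
H_2\ge\frac{\eta w}{\xi+9\eta}\ge\frac{\eta d}{\xi+9\eta}-\eta .
\]

For (d), let $w=0$. Then $x$ increases with $d$ and equals $1$ at $d=0$. Moreover,
\[
H=\min\Big\{\eta x+\frac\eta x,\ \frac{Fx}{1+x}+\frac\eta x\Big\}.
\]
Both entries are non-decreasing in $x\ge1$ when $F\ge4\eta$. We have used only that the cap of player 2 is at least $2\eta$, which gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:mono}
On $[0,\ell]$, the function $w:=v_y$ is non-negative and $v_s$ is non-decreasing in $y$. The function $v$ is non-decreasing in $s$, and $v(\cdot,0)$ is convex. With $C_0:=2(F+3)$, we have $w\le D+C_0\eps$ wherever $D+C_0\eps\le F$.
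\end{lemma}

\begin{proof}
The function $w$ vanishes on the parabolic boundary and solves
\begin{equation}\label{eq:w}
w_s=\big(\nu w_y+H(D,w)\big)_y .
\end{equation}
As $H(D,w)$ is Lipschitz in $y$, both $w_s$ and $w_{yy}$ are square integrable on bounded time intervals. Equation \eqref{eq:w} has a comparison principle in this class. Indeed, let $e$ be a subsolution minus a supersolution, with $e\le0$ on the parabolic boundary. Multiply the inequality for $e$ by $\min\{e^+/\beta,1\}$ and integrate by parts. The viscous term has the right sign. The other term is at most a constant times $\iint_{\{0<e<\beta\}}|e_y|$, which vanishes as $\beta\downarrow0$. Hence $e^+=0$.

By Lemma~\ref{lem:H}(d), zero is a subsolution of \eqref{eq:w}, so $w\ge0$. For $\sigma>0$, comparing $w(\cdot+\sigma,\cdot)$ with $w$ now shows that $w$ is non-decreasing in $s$. Thus $v(s+\sigma,y)-v(s,y)$ is non-decreasing in $y$, and its minimum over $y$ is attained at $0$. By comparison for \eqref{eq:pde}, this minimum is non-decreasing in $s$, so $v(\cdot,0)$ is convex. At $s=0$ the minimum is $v(\sigma,0)\ge0$, so $v$ is non-decreasing in $s$.

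Let $\bar w$ solve $\nu\bar w'+H(D,\bar w)=C_0\eps/2$ with $\bar w(0)=0$. By Lemma~\ref{lem:H}(a), $(D-\eps)^+$ is a subsolution of this ordinary differential equation, so $\bar w\ge0$. Since $\bar w$ is a stationary solution of \eqref{eq:w}, we get $w\le\bar w$. By Lemma~\ref{lem:H}(c), $D+C_0\eps$ is a supersolution of the ordinary differential equation as long as it does not exceed $F$.
\end{proof}

The next lemma bounds $v$ from below in terms of an auxiliary path.

\begin{lemma}\label{lem:lower}
Let $\gamma:[0,s_1]\to[0,\ell)$ be Lipschitz, with $\gamma(0)=0$, $\dot\gamma\le1$ and $\max D(\gamma)<\bar d$. For $s\le s_1$ and $y\in[0,\ell]$,
\[
v(s,y)\ge\int_0^{y\wedge\gamma(s)}D(z)\dd z+2\eps\int_0^s\sqrt{(1-\dot\gamma)D(\gamma)}\dd\sigma-C_\gamma\kappa .
\]
\end{lemma}

\begin{proof}
Put $L:=2\sqrt{(1-\dot\gamma)D(\gamma)}$ and $N:=1+2\|L\|_\infty$, and let $\gamma_\eps:=\gamma+D^{-1}(N\eps)$. For a constant $M>\max D'$, define
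\[
\omega(s,y):=\Big(\max\{D(y),N\eps\}-M\big(y-\gamma_\eps(s)\big)^+\Big)^+ .
\]
Fix $M$ so large that, for small $\eps$, the first zero $y_1(s)$ of $\omega(s,\cdot)$ exists and satisfies $D(y_1)<\bar d$. Then $\omega=0$ on $[y_1,\ell]$. Set
\[
\psi(s,y):=\int_0^y\omega(s,z)\dd z+\eps\int_0^sL\dd\sigma-C_1\kappa(1+s).
\]
The height and the support of $\omega(0,\cdot)$ are $O(\eps)$, so $\psi(0,\cdot)\le0$ for large $C_1$. The boundary inequalities for a subsolution hold, and $\nu\psi_{yy}\ge-M\nu$. With $\xi:=M(y\wedge y_1-\gamma_\eps)^+$ we have $\psi_s=\dot\gamma\xi+\eps L-C_1\kappa$. It is therefore enough to show that
\begin{equation}\label{eq:need}
H(D,\omega)-\dot\gamma\xi\ge\eps L-C\kappa .
\end{equation}
For $y<\gamma_\eps$ we have $\xi=0$, and Lemma~\ref{lem:H}(c) gives $H\ge N\eps/2\ge\eps L$. For $\gamma_\eps\le y\le y_1$ we have $\omega=D-\xi$, and Lemma~\ref{lem:H}(b) gives
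\[
H-\dot\gamma\xi\ge(1-\dot\gamma)(\xi+9\eta)+\frac{\eta D(\gamma)}{\xi+9\eta}-C\kappa\ge\eps L-C\kappa .
\]
For $y>y_1$, Lemma~\ref{lem:H}(d) reduces \eqref{eq:need} to the case $y=y_1$. Hence $\psi\le v$, and the lemma follows.
\end{proof}

We shall use the following form of It\^o's formula several times. Let $X$ be a reflected diffusion on $[0,\ell]$ with $\dd X=\theta\dd t+\sqrt{2\nu}\dd B+\dd K^0-\dd K^\ell$. For Lipschitz $p$, almost surely and for all $t_1\le t_2$,
\begin{equation}\label{eq:ito}
\int_{t_1}^{t_2}\theta\,p(X)\dd t=\int_{X_{t_1}}^{X_{t_2}}p\dd y-p(0)\big[K^0\big]_{t_1}^{t_2}+p(\ell)\big[K^\ell\big]_{t_1}^{t_2}-\nu\int_{t_1}^{t_2}p'(X)\dd t-\sqrt{2\nu}\int_{t_1}^{t_2}p(X)\dd B .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\emph{Step 1: lower bound for fixed $T$.} Fix $\rho_1\in(0,2\sqrt{\bar d})$, and let $\rho>0$ maximise $\rho T-A(\rho)$ on $[0,\rho_1]$. Let $D(y^*)=\rho^2/4$. On $[0,y^*]$ put
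\[
R:=\sqrt{\rho^2-4D},\qquad q_\pm:=(\rho\pm R)/2,
\]
so that $q_++q_-=\rho$ and $q_+q_-=D$. By optimality, $A(\rho)-A(\rho-\beta)\le\beta T$ for small $\beta>0$. Fatou's lemma then gives $T_0:=\int_0^{y^*}(\rho/R)\dd y\le T$.

Let $\gamma$ rise from $0$ to $y^*$ with $\dot\gamma=R/q_+$, rest there for a time $T-T_0$, and return with $\dot\gamma=-R/q_-$. The two journeys take $\int_0^{y^*}(q_++q_-)/R\dd y=T_0$ in total, so $\gamma(T)=0$. In the three phases, $2\sqrt{(1-\dot\gamma)D(\gamma)}$ equals $\rho-R$, $\rho$ and $\rho+R$. Its integral over $[0,T]$ is therefore
\[
\rho T-\int_0^{y^*}q_+\dd y+\int_0^{y^*}q_-\dd y=\rho T-A(\rho).
\]
Lemma~\ref{lem:lower} applies on $[0,s_1]$ for every $s_1<T$, and $v(T,0)\ge v(s_1,0)$. Letting $s_1\uparrow T$ and then $\rho_1\uparrow2\sqrt{\bar d}$ gives $\liminf v(T,0)/\eps\ge V(T)$.

\emph{Step 2: a linear inequality for $v$.} Fix $\alpha\in(0,1)$, and put $\hat D:=D\wedge F$ and $\tilde D:=(D-\alpha\eps)^+$. For $q\ge0$ let
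\[
k(y,q):=q+\alpha+\frac{\hat D(y)}{q+\alpha}.
\]
For $q<0$ let $k(y,q):=k(y,0)+L_\eta|q|$, where $L_\eta$ exceeds both $F/\alpha^2$ and the Lipschitz constant of $H$ in $w$. Then $k$ is convex in $q$. Define $q(s,y)$ by $v_y=\tilde D-\eps q$. We claim that
\[
H(D,v_y)\le\eps k(y,q)+C_\alpha\kappa .
\]
For $q\ge0$ this is Lemma~\ref{lem:H}(a), because $v_y\ge0$; its first bound covers the case $D<\alpha\eps$. For $q<0$ it follows from the bound at $q=0$ and the choice of $L_\eta$.

Let $-\theta(s,y)$ be the right derivative of $k(y,\cdot)$ at $q(s,y)$. It is bounded and measurable. Put $\mathcal L:=k(y,q)+\theta q$. By the claim and by convexity,
\begin{equation}\label{eq:lin}
v_s\le\nu v_{yy}+\theta v_y-\theta\tilde D+\eps\mathcal L+C_\alpha\kappa,\qquad
\mathcal L\le k(y,p)+\theta p\quad\text{for all }p\ge0 .
\end{equation}
Let $X$ be a reflected diffusion on $[0,\ell]$ with $X_0=0$ and drift $\theta(T-t,X_t)$, constructed by Girsanov's theorem. Apply It\^o's formula to $v(T-t,X_t)$, and use \eqref{eq:ito} with $p=\tilde D$. This gives
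\begin{equation}\label{eq:upper}
v(T,0)\le\E\Big[\eps\int_0^T\mathcal L\dd t-\int_0^{X_T}\tilde D\dd y-\tilde D(\ell)K^\ell_T\Big]+O(\kappa).
\end{equation}

\emph{Step 3: upper bound for fixed $T$.} We bound $\int\mathcal L\dd t$ path by path, as in the classical computation of an action at fixed energy. Let $X$ attain its maximum $X^*$ at time $t^*$, and put $\rho_0:=2\hat D(X^*)^{1/2}\le2\sqrt{\bar d}$. Let $\rho$ be the smallest multiple of $\alpha$ with $\rho\ge\rho_0+2\alpha$. Now define
\[
R:=\max\{\rho^2-4\hat D,\,4\alpha^2\}^{1/2},\qquad q_\pm:=(\rho\pm R)/2 .
\]
The functions $q_\pm$ are Lipschitz, take values in $[0,\rho]$, and belong to a finite family that does not depend on $\eta$. On $[0,X^*]$ we have $q_+q_-=\hat D$, and hence $k(y,q_\pm)\le\rho+\alpha$.

In \eqref{eq:lin}, take $p=q_-(X_t)$ before $t^*$ and $p=q_+(X_t)$ after $t^*$. Identity \eqref{eq:ito} holds at all times simultaneously for every member of the family, so it does not matter that $t^*$ and $\rho$ depend on the whole path. We obtain
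\[
\int_0^T\mathcal L\dd t\le(\rho+\alpha)T-\int_0^{X^*}R\dd y+\rho\,(X_T+K^\ell_T)+\mathcal E .
\]
Here $\mathcal E$ bounds the last two terms of \eqref{eq:ito}, summed over the family. By Doob's inequality, $\E[\mathcal E]=O(\sqrt\nu)$. Since $\int_0^{X^*}R\dd y\ge A(\rho_0)$ and $\rho\le\rho_0+3\alpha$, the first two terms on the right add up to at most $V(T)+4\alpha T$.

Insert this into \eqref{eq:upper}. For small $\eta$ we have $\eps\rho\le\tilde D(\ell)$. We also have $\eps\rho y-\int_0^y\tilde D\le C\eta$ for all $y$, because $D'$ is bounded away from zero. Hence $\limsup v(T,0)/\eps\le V(T)+4\alpha T$, and $\alpha$ is arbitrary.

\emph{Step 4: uniformity.} Apply \eqref{eq:super} with $\omega=(D-\eps\sqrt{\bar d})^+$. By Lemma~\ref{lem:H}(a),
\[
0\le\Phi(T)\le2\eps\sqrt{\bar d}+C\kappa\qquad\text{for all }T .
\]
By Lemma~\ref{lem:mono}, $\Phi/\eps$ is non-decreasing in $T$. By Steps 1 and 3, it converges pointwise to the continuous function $V(T)/T$, whose limits at $0$ and $\infty$ are $0$ and $2\sqrt{\bar d}$. The convergence is therefore uniform.
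\end{proof}

\section{Equilibrium quotes}\label{sec:quotes}

The auxiliary paths of Section~\ref{sec:fees} visit gaps of order one. The equilibrium itself spends almost all of its time at gaps of order $\sqrt\eta$, as we now show. Let $\rho(s):=V'(s)$, which exists and is positive for all but countably many $s>0$.

\begin{theorem}\label{thm:path}
Let $r=0$, and fix $T>0$ and $\alpha>0$. In equilibrium and under \eqref{eq:regime}, the expected amount of time during which any of the following fails tends to zero.
\begin{enumerate}
\item[(i)] The gap satisfies $\big||D(Y_t)|-2\rho(T-t)\sqrt\eta\big|\le\alpha\sqrt\eta$.
\item[(ii)] The shares satisfy $|\pi^\pm_t-\tfrac12|\le\alpha$.
\item[(iii)] The pool with the higher exchange rate charges buyers exactly zero, and the other pool charges sellers exactly zero. The remaining two fees are within $\alpha\eta$ of $|D(Y_t)|$.
\end{enumerate}
\end{theorem}

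\begin{proof}
By symmetry, $X:=|Y|$ is a reflected diffusion on $[0,\ell]$ with drift $1-2\pi(T-t,X_t)$. Here $\pi(s,y)$ is the share in \eqref{eq:foc} for $d=D(y)$ and $w=v_y(s,y)$. Write $z:=D(y)/\eps$, $y_N:=D^{-1}(N\eps)$ and $b:=\nu\sqrt\eps$. It is enough to prove the theorem along a subsequence of any given sequence satisfying \eqref{eq:regime}.

\emph{Step 1: the time derivative.} The convex functions $v(\cdot,0)/\eps$ converge to $V$, so $v_s(s,0)/\eps\to\rho(s)$ for almost every $s$. By Lemma~\ref{lem:mono},
\[
\int_0^T\sup_{y\le y_N}|v_s(s,y)-v_s(s,0)|\dd s=v(T,y_N)-v(T,0)=O(\eta).
\]
Passing to a subsequence, we may assume that for almost every $s$ and every $N$, we have $v_s(s,\cdot)/\eps\to\rho(s)$ uniformly on $[0,y_N]$.

\emph{Step 2: the shares.} Fix such an $s$ and write $\rho=\rho(s)$. We claim that
\begin{equation}\label{eq:share}
\sup_{b\le y\le y_N}\big|\pi(s,y)-(1-\rho/z)^+\big|\to0 .
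\end{equation}
Fix $\pi_0\in(0,1)$, with odds $x_0$. For $0\le d\le N\eps$, substitution in \eqref{eq:foc} shows that the share equals $\pi_0$ when $w$ equals
\[
w_0(d):=\max\Big\{d-\eta\chi(x_0),\ \tfrac12\big(d-\eta\chi(x_0)+\eta(1+1/x_0)\big)\Big\}=d+O(\eta).
\]
Put $e(y):=v_y(s,y)-w_0(D(y))$. Then $|e(0)|\le C_2\eta$ for some constant $C_2$, and $e\le C\eps$ on $[0,y_N]$ by Lemma~\ref{lem:mono}. By \eqref{eq:pde} and Step~1,
\begin{equation}\label{eq:e}
\nu e'=\eps\rho-H(D,v_y)+o(\eps)\qquad\text{on }[0,y_N].
\end{equation}
If $e\ge0$, then $\pi\le\pi_0$, and Lemma~\ref{lem:H}(c) gives $H\ge(1-\pi_0)D-O(\eta)$. If $e\le0$, then $\pi\ge\pi_0$. If $-2C_2\eta\le e\le0$, then in addition $g=O(\eta)$ and $f-w=D-w+g-\eta\log x\le O(\eta)$, so that $H\le(1-\pi_0)D+O(\eta)$.

Let $z_1<\rho/(1-\pi_0)<z_2$, and take $N>z_2$. On $\{z\le z_1\}$, equation \eqref{eq:e} gives $\nu e'\ge c\eps$ for some $c>0$ whenever $-2C_2\eta\le e\le0$. So $e$ becomes non-negative within a distance $O(\nu\eps)=o(b)$ of the origin, and it stays non-negative on this set. On $\{z_2\le z\le N\}$, we have $\nu e'\le-c\eps$ whenever $e\ge0$. So $e$ becomes non-positive within a distance $O(\nu)=o(\eps)$, and it stays non-positive on this set. Thus, for small $\eta$, we have $\pi\le\pi_0$ if $y\ge b$ and $z\le z_1$, and $\pi\ge\pi_0$ if $z_2+o(1)\le z\le N$. As $\pi_0$, $z_1$ and $z_2$ are arbitrary, \eqref{eq:share} follows.

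\emph{Step 3: time spent outside $[b,y_N]$.} Take expectations in \eqref{eq:ito} with $p(y)=\min\{y/b,(\ell-y)/(\ell-b)\}$. This gives $(\nu/b)\,\E\int_0^T\ind_{\{X<b\}}\dd t\le C$, so the expected time below $b$ is $O(\sqrt\eps)$.

Since $v(T,0)\ge\E\int_0^T\pi f\dd t$, Lemma~\ref{lem:H}(e) and Theorem~\ref{thm:law} give
\[
\E\int_0^T\pi\,\ind_{\{X\ge y_N\}}\dd t\le C/N
\]
for small $\eta$, with $C$ independent of $N$. Fix $\beta\in(0,\ell)$, and let $\tau$ be the minimum of $T$ and the first time at which $X=\beta$. Let $p$ rise linearly from $0$ at $y_N$ to $1$ at $y_{2N}$, and be constant elsewhere. Then \eqref{eq:ito} gives $\E\int_0^\tau(1-2\pi)p(X)\dd t\le\beta$, and hence
\[
\E\int_0^\tau\ind_{\{X\ge y_{2N}\}}\dd t\le\beta+2C/N .
\]
Fees are non-negative, so $\E[v(T-\tau,\beta)]\le v(T,0)\to0$. Lemma~\ref{lem:lower} with $\gamma(s)=s$ on a short interval, together with monotonicity in $s$, shows that $\liminf v(s,\beta)>0$ for every $s>0$. Therefore $\E[T-\tau]\to0$. As $\beta$ is arbitrary, we obtain, with a new constant,
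\begin{equation}\label{eq:tight}
\limsup\ \E\int_0^T\ind_{\{X\ge y_N\}}\dd t\le C/N .
\end{equation}

\emph{Step 4: conclusion.} Let $\tilde\rho\ge0$ be a step function. On each interval of times $t$ where $\tilde\rho(T-t)$ is constant, apply \eqref{eq:ito} with
\[
p=\tanh(2\tilde\rho-z)\,\min\{1,(2-z/N)^+\}.
\]
We have $p(0)\ge0$, $p(\ell)=0$, $\int_0^\ell|p|\dd y=O(\eps)$ and $\nu p'=O(\eps)$. Hence $\E\int_0^T(1-2\pi)p\dd t\le O(\eps)$. Now use \eqref{eq:share}, Step~3 and dominated convergence. Then let $\tilde\rho\to\rho$ in $L^1$ and $N\to\infty$. With $z_t:=D(X_t)/\eps$ and $\rho_t:=\rho(T-t)$, this gives
\[
\limsup\ \E\int_0^T\min\{1,\,2\rho_t/z_t-1\}\tanh(2\rho_t-z_t)\dd t\le0 .
\]
The integrand is non-negative, and it is bounded away from zero when $z_t$ is bounded away from $2\rho_t$. This proves (i). Statement (ii) then follows from \eqref{eq:share}.

Finally, suppose that $x$ is close to $1$ and that $D$ is of exact order $\eps$. Then $g=O(\eta)$ and $f=D+O(\eta)<F$, so $w=f-\eta(1+x)=D+O(\eta)$. This exceeds $\eta(1+1/x)$. Hence $g=0$ and $f=D-\eta\log x$, which proves (iii).
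\end{proof}

\begin{remark}
Up to $o(\eta)$, both pools ask the higher of the two exchange rates and bid the lower. A liquidity taker who always picks the best quote therefore still faces a spread of about $2\rho\sqrt\eta$, against $4\eta$ in the one-shot game. On each side, one pool cannot undercut. The other does not wish to, because additional flow would close the gap from which it earns its fee. The cap can determine this spread even though, for all but a vanishing fraction of the time, the fees charged are far below it.
\end{remark}

One might suspect that the markup arises only because liquidity takers have nowhere else to trade. For pools with a narrow price range, the next result shows that it survives an outside option. Suppose that a centralised exchange quotes $S\pm\zeta$, with $S$ constant. Modify the game so that an ask above $S+\zeta$, or a bid below $S-\zeta$, receives no flow. The flow then goes to the other pool if its quote is acceptable, and to the centralised exchange otherwise.

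\begin{proposition}
Let $r=0$ and $D(\ell)<F$, and suppose that $S-\zeta<Z(y^0+\ell)$ and $Z(y^0-\ell)<S+\zeta$. Under \eqref{eq:regime} and for small $\eta$, the strategies of Theorem~\ref{thm:nash} form a Nash equilibrium of the modified game, with the same outcome. In every state, their quotes are better than those of the centralised exchange, and no pool's ask lies below a pool's bid.
\end{proposition}

\begin{proof}
Let $y\ge0$. By Lemma~\ref{lem:mono}, $0\le v_y\le D+C_0\eps\le F$. If $x\ge1$, then $g\le2\eta$ and $f\le D+g$. If $x<1$, then $f\le v_y+2\eta$ and $g<f-D$. In both cases $f\le D+C\eps$ and $g\le C\eps$. Hence all asks are at most $Z^b+C\eps<S+\zeta$, and all bids are at least $Z^a-C\eps>S-\zeta$. Lemma~\ref{lem:H}(e) gives $Z^a+f\ge Z^b-f$, so the pools' quotes do not cross.

A pool that deviates to an unacceptable quote makes the corresponding term of \eqref{eq:ham} equal to zero. By Lemma~\ref{lem:H}(c), $H_1$ and $H_2$ are non-negative. The stated fees therefore still maximise the Hamiltonians, and the verification in Theorem~\ref{thm:nash} applies.
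\end{proof}

\section{Rebates}\label{sec:rebates}

We now allow any $r\in[0,F]$ and put $\bar d_r:=\min\{F-r,\ D(\ell)-2r\}$.

\begin{theorem}\label{thm:rebate}
\begin{enumerate}
\item[(i)] If $\bar d_r\le0$, and in particular if $r=F$, then for all $\eta,\nu,T>0$,
\[
\Phi(T)\le2\eta+\tfrac12\nu\max D' .
\]
\item[(ii)] If $\bar d_r>0$, then $\Phi(T)\sim2\sqrt{\eta\,\bar d_r}$ under \eqref{eq:regime}, provided that $T\sqrt\eta\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{eq:half}
H(d,d/2)\le2\eta\qquad\text{if }0\le d\le2r,\text{ or if }d\ge0\text{ and }r=F .
\end{equation}
Let $w=d/2$, and let $\mu_1:=f-w$ and $\mu_2:=g+w$ be the two margins. Then $H=\pi\mu_1+(1-\pi)\mu_2$, and \eqref{eq:foc} gives
\[
\eta\log x=\mu_2-\mu_1,\qquad\mu_1\le\min\{F-w,\ \eta(1+x)\},\qquad\mu_2\le\max\{w-r,\ \eta(1+1/x)\}.
\]
If $x\le1$, then $\mu_2\le\mu_1\le2\eta$. If $x>1$ and $\mu_2\le2\eta$, then $\mu_1<\mu_2\le2\eta$. In the remaining case, $x>1$ and $2\eta<\mu_2\le w-r$. This forces $d>2r$, so $r=F$ and $\mu_1\le-\mu_2$. Then $H\le(1-2\pi)\mu_2\le0$. This proves \eqref{eq:half}, and (i) follows from \eqref{eq:super} with $\omega=D/2$.

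For (ii), let $d\ge2r$ and $w\ge r$, and substitute
\[
\tilde d=d-2r,\qquad\tilde w=w-r,\qquad\tilde f=f-r,\qquad\tilde g=g+r .
\]
This preserves the share and both margins. It turns \eqref{eq:foc} into the equations without rebates, with cap $F-r$ for player 1 and cap $F+r$ for player 2. So Lemma~\ref{lem:H} applies to $(\tilde d,\tilde w)$, with $F-r$ in place of $F$.

For the upper bound, take $\omega=\max\{D/2,\ D-r-\eps\bar d_r^{1/2}\}$. Where $D\le2r$, we use \eqref{eq:half}. Where $D>2r$ and $\omega=D/2$, we have $\tilde d\le2\eps\bar d_r^{1/2}$ and use the first bound of Lemma~\ref{lem:H}(a). Elsewhere we use its second bound. By \eqref{eq:super}, $\Phi(T)\le2\eps\bar d_r^{1/2}+C\kappa$ for all $T$.

For the lower bound, fix $0<d_1<d_2<\bar d_r$. Let $\omega$ be a non-increasing Lipschitz function of $y$, independent of $\eta$, that equals $r+d_1$ where $\tilde d\le d_1$, equals $r$ where $\tilde d=d_2$, and vanishes at $\ell$. Since $0\le\omega\le F$, both equilibrium margins are non-negative. There are three regions.
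\begin{itemize}
\item Where $\tilde d\le d_1$, player 2 can charge $-r$ and obtain at least half of the flow, so $H\ge d_1/2$.
\item Where $d_1\le\tilde d\le d_2$, Lemma~\ref{lem:H}(b) gives $H\ge2\eps\sqrt{d_1}-C\kappa$.
\item Where $\tilde d\ge d_2$, player 1 can charge $r+d_2$ and obtain at least half of the flow, so $H\ge d_2/2$.
\end{itemize}
By \eqref{eq:sub}, $\Phi(T)\ge2\eps\sqrt{d_1}-C\kappa-F\ell/T$. Letting $d_1\uparrow\bar d_r$ completes the proof.
\end{proof}

\begin{remark}
If $D(\ell)\ge2F$ and $r<F$, the long-run fee is asymptotic to $2\sqrt{\eta(F-r)}$. To leading order it depends on the permitted range of fees only through the midpoint of that range. Allowing one more basis point of rebate then helps liquidity takers as much as lowering the cap by one basis point.
\end{remark}

\section{Conclusion}

For two identical pools that share a fixed flow through logit routing, non-negative dynamic fees raise the equilibrium fee from the order of the routing friction to the order of its square root. This happens in the only equilibrium of a finite-horizon game. The pools hold their exchange rates apart, and the zero floor protects the resulting spread. Sufficiently large rebates remove the effect.

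We leave three questions open. The first concerns three or more pools, for which the game no longer reduces to a scalar equation. The second concerns a moving oracle price and the arbitrage flow that it generates. The third concerns other routing rules: our proofs use the logit rule, under which a pool with a slightly worse quote always keeps some of the flow.

\appendix

\section{Discrete-order model}\label{app}

We now let buy and sell orders of size $\Delta$ arrive as independent Poisson processes, each of rate $1/\Delta$. The flow is then balanced only on average. Each order is routed at random with the probabilities $\pi^\pm$, and $r=0$. Inventories are unconstrained and the price impact is a constant $\delta>0$. If pool $a$ holds $n\Delta$ units more than pool $b$, the gap is $\delta\Delta n$, and each order changes $n$ by $\pm1$. The analogue of \eqref{eq:pde} is
\begin{equation}\label{eq:ode}
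\dot v_n=\frac{v_{n+1}+v_{n-1}-2v_n}{\Delta}+H\Big(\delta\Delta n,\ \frac{v_{n+1}-v_{n-1}}{\Delta}\Big),\qquad v_n(0)=0,\quad n\in\mathbb Z .
\end{equation}
We have $|H|\le F+|w|$, and by Lemma~\ref{lem:static}, $H$ is locally Lipschitz in $w$ uniformly in $d$. So \eqref{eq:ode} has a unique global solution in $\ell^\infty(\mathbb Z)$.

Let the pools use the fees of Theorem~\ref{thm:nash}, with $w_1=w_2=(v_{n+1}-v_{n-1})/\Delta$. For arbitrary fees, a pool's revenue rate plus the generator applied to $v$ equals the first term of \eqref{eq:ode} plus its Hamiltonian \eqref{eq:ham}. By Dynkin's formula, the stated fees therefore form a Nash equilibrium among predictable strategies, and $v_n\ge0$ is the revenue of each pool.

\begin{theorem}
Fix $T$, $\delta$ and $F$, and let $\eta\to0$ with $\Delta=O(\eta)$. The average fee in this equilibrium satisfies
\[
\liminf\ \frac{v_0(T)}{T\sqrt\eta}\ge\frac13\sqrt{\min\{\delta T,F\}} .
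\]
\end{theorem}

\begin{proof}
We first claim that, for small $\eta$,
\begin{equation}\label{eq:coercive}
H(d,w)\ge\tfrac14|w-d|+\sqrt{\eta|d|}-C\kappa\qquad\text{for }|d|\le F/2\text{ and }w\in\R .
\end{equation}
By symmetry we may take $d\ge0$. For $0\le w\le d$, the claim follows from Lemma~\ref{lem:H}(b).

For $w>d$ we have $f\ge d$, so player 2 can secure $w/2$ by charging zero. If $w\le F$, then $H_1\ge0$. If $w>F$, then $f=F$, and $x>1/3$ would force $g=0$ and $\eta\log x\le-F/2$, which is impossible for small $\eta$. So $\pi\le1/4$ and $H_1\ge-w/4$. In both cases $H\ge w/4$.

For $w<0$, player 1 can secure $(d-w)/2$ by charging $d$. If $w\ge-F$, then $H_2\ge0$. If $w<-F$, then $g=F$, and $x<3$ would force $f=0$ and $\eta\log x\ge F$, which is impossible for small $\eta$. So $H_2\ge w/4$. Outside $[0,d]$ we thus have $H\ge|w-d|/4+d/4$. Since $d/4+\eta\ge\sqrt{\eta d}$, this proves \eqref{eq:coercive}.

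Put $T_1:=\min\{T,F/\delta\}$. Let $\theta_t$ equal $1/4$ on $[0,T_1/2]$, equal $-1/4$ on $(T-T_1/2,T]$, and vanish in between. Let $n_t$ be a random walk from $0$ that jumps by $\pm1$ at the rates $(1\pm\theta_t)/\Delta$, and put $G_t:=\delta\Delta n_t$. Its mean is $\bar G_t=2\delta\int_0^t\theta$, which has maximum $\delta T_1/4\le F/4$ and vanishes at $T$. By Doob's inequality, $\E\sup_t|G_t-\bar G_t|^2=O(\Delta)$.

Let $\tau$ be the minimum of $T$ and the first time at which $|G|>F/2$. Then $\PP(\tau<T)=O(\Delta)$ and $\E[G_\tau^2]=O(\Delta)$. By \eqref{eq:coercive}, $H\ge\theta(w-d)+\sqrt{\eta|d|}-C\kappa$ before $\tau$. Dynkin's formula and $v\ge0$ give
\[
v_0(T)\ge\E\int_0^\tau\Big(\sqrt{\eta|G_t|}-\theta_tG_t\Big)\dd t-O(\kappa).
\]
Dynkin's formula for $G^2$ gives $\E\int_0^\tau\theta G\dd t\le\E[G_\tau^2]/(4\delta)=O(\eta)$. Therefore
\[
\liminf\frac{v_0(T)}{\sqrt\eta}\ge\int_0^T\sqrt{\bar G_t}\dd t\ge\frac23\,T\sqrt{\frac{\delta T_1}{4}}=\frac T3\sqrt{\min\{\delta T,F\}} .\qedhere
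\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson et~al.(1992)]{anderson}
S.~P. Anderson, A.~de Palma, and J.-F. Thisse. \emph{Discrete Choice Theory of Product Differentiation}. MIT Press, 1992.

\bibitem[Baggiani et~al.(2025)]{bhs25}
L.~Baggiani, M.~Herdegen, and L.~S\'anchez-Betancourt. Optimal dynamic fees in automated market makers. arXiv:2506.02869, 2025.

\bibitem[Baggiani et~al.(2026)]{bhs26}
L.~Baggiani, M.~Herdegen, and L.~S\'anchez-Betancourt. Competition between DEXs through dynamic fees. arXiv:2603.09669, 2026.

\bibitem[Boyce and Neuman(2026)]{boyce}
R.~Boyce and E.~Neuman. Competition in dealer markets with internalisation and externalisation. arXiv:2606.06413, 2026.

\bibitem[Budd et~al.(1993)]{budd}
C.~Budd, C.~Harris, and J.~Vickers. A model of the evolution of duopoly: does the asymmetry between firms tend to increase or decrease? \emph{Review of Economic Studies}, 60(3):543--573, 1993.

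\bibitem[Campbell et~al.(2025)]{campbell}
S.~Campbell, P.~Bergault, J.~Milionis, and M.~Nutz. Optimal fees for liquidity provision in automated market makers. arXiv:2508.08152, 2025.

\bibitem[Choi and Jeon(2021)]{choi}
J.~P. Choi and D.-S. Jeon. A leverage theory of tying in two-sided markets with nonnegative price constraints. \emph{American Economic Journal: Microeconomics}, 13(1):283--337, 2021.

\bibitem[Cont and Xiong(2024)]{cont}
R.~Cont and W.~Xiong. Dynamics of market making algorithms in dealer markets: learning and tacit collusion. \emph{Mathematical Finance}, 34(2):467--521, 2024.

\bibitem[Dudey(1992)]{dudey}
M.~Dudey. Dynamic Edgeworth--Bertrand competition. \emph{Quarterly Journal of Economics}, 107(4):1461--1477, 1992.

\bibitem[Evans et~al.(2021)]{evans}
A.~Evans, G.~Angeris, and T.~Chitra. Optimal fees for geometric mean market makers. arXiv:2104.00446, 2021.

\bibitem[Fritsch and Wattenhofer(2021)]{fritsch}
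R.~Fritsch and R.~Wattenhofer. A note on optimal fees for constant function market makers. arXiv:2105.13510, 2021.

\bibitem[Ghasemlu(2026)]{ghasemlu}
F.~Ghasemlu. Optimal dynamic fees for automated market makers: a stochastic control approach to loss-versus-rebalancing. arXiv:2606.21769, 2026.

\bibitem[Guo and Jin(2025)]{guo}
I.~Guo and S.~Jin. Macroscopic market making games. \emph{Mathematical Finance}, 2025.

\bibitem[Hamad\`ene et~al.(1997)]{hlp}
S.~Hamad\`ene, J.-P. Lepeltier, and S.~Peng. BSDEs with continuous coefficients and stochastic differential games. In \emph{Backward Stochastic Differential Equations}, Pitman Research Notes in Mathematics 364, pages 115--128. Longman, 1997.

\bibitem[Ho and Stoll(1983)]{hostoll}
T.~S.~Y. Ho and H.~R. Stoll. The dynamics of dealer markets under competition. \emph{Journal of Finance}, 38(4):1053--1074, 1983.

\bibitem[Ladyzhenskaya et~al.(1968)]{lsu}
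O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva. \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society, 1968.

\bibitem[Ledvina and Sircar(2011)]{ledvina}
A.~Ledvina and R.~Sircar. Dynamic Bertrand oligopoly. \emph{Applied Mathematics and Optimization}, 63(1):11--44, 2011.

\bibitem[Maskin and Tirole(1988)]{maskin}
E.~Maskin and J.~Tirole. A theory of dynamic oligopoly, II: price competition, kinked demand curves, and Edgeworth cycles. \emph{Econometrica}, 56(3):571--599, 1988.

\bibitem[Milionis et~al.(2022)]{milionis}
J.~Milionis, C.~C. Moallemi, T.~Roughgarden, and A.~L. Zhang. Automated market making and loss-versus-rebalancing. arXiv:2208.06046, 2022.

\end{thebibliography}

\end{document}
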